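# When Are Exponential Savings Possible in Agnostic Active Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal distribution-dependent rates of pool-based active classification, for every class and with no assumption on the distribution. If the learner may abstain at a price slightly below $1/2$, the optimal rate is exponential, $o(1/n)$, or arbitrarily slow, and it is exponential exactly when the class has no infinite star tree. If abstention is forbidden, the optimal active and passive rates coincide for every class. With abstention we also obtain exponential savings under arbitrary noise for all semialgebraic classes, including ReLU networks, when the marginal has a regular density, and for almost all linear classifiers under every marginal.

## 1 Introduction

In pool-based *active classification* the learner sees a large unlabeled sample and chooses which labels to request. The hope is for *exponential savings*: excess risk $\varepsilon$ from $\mathrm{polylog}(1/\varepsilon)$ labels. Two obstacles are well known.

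1. (*Noise*) Label noise or misspecification can force $\Omega(1/\varepsilon^2)$ requests in the worst case, even for two classifiers (Kääriäinen, 2006).
2. (*Geometry*) Even without noise, $\Omega(1/\varepsilon)$ requests are needed in the worst case if the *star number* of the class is infinite (Dasgupta, 2005; Hanneke and Yang, 2015).

Puchkin and Zhivotovskiy (2021) removed the first obstacle by letting the classifier output a symbol $*$, meaning abstention. They use the risk of Chow (1970),
$$R^p(f)=\Pr\big(f(X)\ne Y,\ f(X)\neq *\big)+\big(\tfrac12-p\big)\Pr\big(f(X)=*\big),$$
where $p>0$ is small, and compare it with the best binary risk $R^*$ in a class $\mathcal F$. They obtain exponential savings when the VC dimension and the disagreement coefficient are bounded. For a distribution-free guarantee this requires a finite star number, which excludes intervals, halfspaces and neural networks.

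The second obstacle has a different remedy. Its lower bound uses a new distribution for each $\varepsilon$, whereas a learner faces one distribution. Balcan, Hanneke and Vaughan (2010) therefore allowed constants that depend on the distribution. Rates of this kind are now called *universal*. They asked when exponential savings are possible in this sense, suggested that this should hold for most natural problems, and left noisy labels open. Hanneke, Karbasi, Moran and Velegkas (2024) characterized the noise-free case. We address the general one.

> For which classes are exponential savings possible under every distribution of $(X,Y)$, and what is the best rate for the remaining classes?

The answer uses three kinds of trees, defined in Section 2.

**Theorem 1.1 (A simplified statement).** *Let $|\mathcal F|\ge2$ and $p\in(0,\frac12)$. The optimal universal rate of the excess risk after $n$ label requests is as follows.*

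| The class $\mathcal F$ | Without abstention | With abstention |
|---|---|---|
| is finite | $e^{-n}$ | $e^{-n}$ |
| is infinite, has no infinite Littlestone tree | $e^{-o(n)}$ | $e^{-n}$ |
| has an infinite Littlestone tree, no infinite star tree | $o(n^{-1/2})$ | $e^{-n}$ |
| has an infinite star tree, no infinite VCL tree | $o(n^{-1/2})$ | $o(1/n)$ |
| has an infinite VCL tree | arbitrarily slow | arbitrarily slow |

The formal statements are Theorems 3.1 and 5.1. The middle column equals the passive rates of Hanneke and Moran (2026), so choosing the labels never improves the rate by itself. By the last column, abstention gives an exponential rate for *every* class that has one in the noise-free case.

**Example 1.2.** Intervals on the line have infinite star number. Under the uniform marginal, the bound of Puchkin and Zhivotovskiy is at least of order $1/\varepsilon$. However, the intervals containing a given point have bounded star number, and it follows that there is no infinite star tree. So if abstention costs $0.49$, one learner reaches excess risk $\varepsilon$ with $O(\log(1/\varepsilon))$ labels under every distribution. Without abstention, no learner achieves $O(\varepsilon^{-1.99})$ under every distribution.

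Classes with an infinite star tree need some further qualification. For the usual parametric models, either of two mild ones is enough.

**Theorem 1.3 (An informal statement).** *With abstention and under arbitrary noise, $\mathrm{polylog}(1/\varepsilon)$ labels suffice to compete with*

1. *any semialgebraic class, such as the ReLU networks of a given architecture, if the marginal has a regular density;*
2. *all linear classifiers outside a set of small volume, under any marginal.*

### 1.1 Our contributions

- Section 3 gives the optimal rates with abstention. They rest on an aggregation procedure whose remainder is exponentially small. We also obtain the universal rates of ordinary active learning under bounded noise.
- Section 4 gives exponential savings with constants that do not depend on the noise. It includes the formal versions of Theorem 1.3.
- Section 5 gives the optimal rates without abstention.

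These results concern labels only. The learners use very large pools and are not computationally efficient.

### 1.2 Related work

Hanneke and Yang (2015) developed the minimax theory of active learning. Hanneke (2025) showed that the leading term of the agnostic minimax bound improves on passive learning by a factor proportional to $R^*$. That gain does not change the exponent of $\varepsilon$. Bousquet and Zhivotovskiy (2021) proved fast passive rates for Chow's risk. Zhu and Nowak (2022) gave efficient active learners with abstention, assuming a model for the regression function.

**Relations to Puchkin and Zhivotovskiy (2021).** We keep their loss and their benchmark. Algorithm 4.4 borrows their stopping rule: when two good classifiers are far apart, abstain where they disagree. It uses local nets in place of disagreement sets.

**Relations to universal learning.** The framework, and the use of games to obtain forbidden patterns, are due to Bousquet et al. (2021). Hanneke et al. (2024) introduced star trees and showed that, without noise, they separate exponential rates from $o(1/n)$. Hanneke and Moran (2026) solved the passive agnostic problem. Like them, we try all labelings of an unlabeled sample, an idea of Hopkins et al. (2022). Aggregating countably many active learners goes back to Balcan et al. (2010).

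**Relations to results for specific classes.** Friedman (2009) bounded the disagreement coefficient under smoothness and nondegeneracy conditions on the class. Theorem 4.1 needs neither condition. Polylogarithmic bounds for linear classifiers are known under nearly uniform, log-concave and Gaussian mixture marginals (Freund et al., 1997; Balcan and Long, 2013; El-Yaniv and Wiener, 2012). To our knowledge, both parts of Theorem 1.3 are new even without noise.

## 2 Notation and Setup

The instance space $\mathcal X$ is Polish. The class $\mathcal F$ consists of at least two $\{0,1\}$-valued functions. As in Bousquet et al. (2021), it has a jointly Borel parametrization by a Polish space.

A distribution $P$ of $(X,Y)$ has marginal $\mu$, regression function $\eta(x)=\Pr(Y=1\mid X=x)$ and Bayes rule $f_B=\mathbb 1[\eta\ge1/2]$. It has *margin* $h$ if $|2\eta-1|\ge h$ almost surely. We write
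$$R(f)=\Pr(f(X)\ne Y),\qquad R^*=\inf_{f\in\mathcal F}R(f),\qquad \rho(f,g)=\mu(f\ne g).$$
The closure of $\mathcal F$ in $\rho$ is $\overline{\mathcal F}$, and $a_+=\max\{a,0\}$. The letters $C,c$ denote positive constants that do not depend on $n$ and may change between lines.

We use the protocol of Hanneke et al. (2024). For each budget $n$, a *learner* fixes in advance a finite pool size $M(n)$, which may be arbitrarily large. It sees the instances of $M(n)$ i.i.d. pairs from $P$, adaptively requests at most $n$ of their labels, and returns $\widehat f_n:\mathcal X\to\{0,1,*\}$. It may be randomized. Put
$$\mathcal E_n(P)=\mathbb E R^p(\widehat f_n)-R^*,\qquad \mathcal E_n^+(P)=\mathbb E\big(R^p(\widehat f_n)-R^*\big)_+ .$$

A *node of order $k$* is a tuple in $\mathcal X^k$ together with a set of patterns in $\{0,1\}^k$. A *VC node* has all $2^k$ patterns. A *star node* has the $k$ patterns obtained by flipping one coordinate of a fixed center. Consider infinite trees in which each node has one child per pattern, and the labels along every finite path from the root are realized by some $f\in\mathcal F$. Such a tree is

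- a *Littlestone tree* if all its nodes are VC nodes of order one;
- a *star tree* if the nodes at depth $k=1,2,\dots$ are star nodes of order $k$;
- a *VCL tree* if the nodes at depth $k$ are VC nodes of order $k$.

An infinite VCL tree yields an infinite star tree, which yields an infinite Littlestone tree. In such trees, the points of a VC node, or of a star node of order at least three, differ from each other and from the points of its ancestors.

## 3 Optimal rates with abstention

**Theorem 3.1.** *Fix $p\in(0,\frac12)$.*

1. *If $\mathcal F$ has no infinite star tree, there is a learner such that every $P$ has constants $C,c$ with $\mathcal E_n^+(P)\le Ce^{-cn}$ for all $n$. For every learner, some $P$ has $\mathcal E_n(P)\ge e^{-Cn}$ infinitely often.*
2. *If $\mathcal F$ has an infinite star tree but no infinite VCL tree, there is a learner with $n\,\mathcal E_n^+(P)\to0$ for every $P$. For every learner and every $\phi(n)=o(1/n)$, some $P$ has $\mathcal E_n(P)>\phi(n)$ infinitely often.*
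3. *If $\mathcal F$ has an infinite VCL tree, then for every learner and every $\phi(n)\to0$, some $P$ has $\mathcal E_n(P)>\phi(n)$ infinitely often.*

The upper bounds are proved in Appendix B. The lower bounds in parts 2 and 3 hold already without noise, where they are due to Hanneke et al. (2024). Appendix C includes short proofs.

### 3.1 Strategy of the proof and the merging algorithm

We construct countably many learners $\mathcal A_1,\mathcal A_2,\dots$ such that every distribution is handled well by one of them. The difficulty is to combine them, since estimating their risks to exponential accuracy is impossible with $n$ labels. The following procedure avoids this by spending a small part of the discount $p$ at each comparison.

> **Algorithm 3.2 (Merging).** Put $n_j=\lfloor n/(2j(j+1))\rfloor$, $m_j=\lfloor n_j/9\rfloor$ and $q_j=\frac p2(1+\frac1j)$.
>
> - For $j\le n$, let $f_j$ be the output of $\mathcal A_j$ with budget $n_j$. Let $g_{n+1}\equiv *$.
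> - **for** $j$ from $n$ down to $1$ **do**
>   1. Split $\mathcal X$ into at most nine cells according to the values of $(f_j,g_{j+1})$.
>   2. Draw $\lceil 9m_je^n\rceil$ fresh instances. In each cell request the first $m_j$ labels, and let $\widehat\eta$ be their mean.
>   3. On each cell let $g_j$ be the majority label if $|\widehat\eta-\frac12|>(q_j+q_{j+1})/2$, and $*$ otherwise. Use $*$ also if $m_j=0$ or the cell received fewer than $m_j$ instances.
> - **return** $\widehat f_n=g_1$.

**Theorem 3.3.** *Algorithm 3.2 requests at most $n$ labels. For every $P$ and $j\le n$,*
$$\mathbb E\big(R^p(\widehat f_n)-R^{p/2}(f_j)\big)_+\le 20j\exp\Big(-\frac{p^2n}{1152\,j^6}\Big).$$
*This also holds conditionally on the data used by the learners $\mathcal A_1,\dots,\mathcal A_n$, which they may share.*

For $j>n$ the right side exceeds one, so the bound may be used for all $j$.

Our list contains a countable dense set of fixed classifiers. If one of them has $R^{p/2}$-risk below $R^*$, Theorem 3.3 finishes the proof. Otherwise $P$ has margin $p$ and $f_B\in\overline{\mathcal F}$. In that case the absence of a tree reduces learning to a finite search problem with noisy answers. Without a star tree, the search succeeds with exponentially small failure probability. Without a VCL tree, we first obtain error $O(1/n)$. Denoising every label would lose a logarithm here, so we denoise only the labels that appear to contradict the current guess. We then show that a vanishing fraction of the instances needs to be searched.

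### 3.2 The bounded noise assumption

**Proposition 3.4.** *Fix $h\in(0,1]$ and consider only distributions with margin $h$ and $f_B\in\overline{\mathcal F}$. The upper bounds of Theorem 3.1, and the lower bounds in its parts 2 and 3, hold for $\{0,1\}$-valued learners and the binary risk.*

**Proof.** As in Puchkin and Zhivotovskiy (2021), take $p=h/4$. At almost every point, each prediction other than $f_B(x)$ costs at least $h/4$ more than $f_B(x)$. Hence $\rho(\widehat f_n,f_B)\le(4/h)(R^p(\widehat f_n)-R^*)$, and we may replace $*$ by $0$. The two lower bounds use distributions with $R^*=0$. ∎

## 4 Exponential savings uniformly over the noise

The constants in Theorem 3.1 depend on $\eta$. For a slightly misspecified distribution its guarantee may therefore take effect very late. We now remove this dependence. Say that a learner *competes uniformly* with a classifier $f$ under $\mu$ if there are $C,c$ such that
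$$\mathbb E\big(R^p(\widehat f_n)-R(f)\big)_+\le Ce^{-c\sqrt n}\qquad\text{for all }n\text{ and all }\eta .$$
Then $O(\log^2\frac1{\varepsilon\delta})$ labels give $R^p(\widehat f_n)\le R(f)+\varepsilon$ with probability $1-\delta$, even if the noise is chosen after $\varepsilon$.

Let $U\subseteq\mathbb R^d$ be open and semialgebraic. A marginal is *$U$-regular* if it has a density that vanishes outside $U$, is bounded away from zero on compact subsets of $U$, and is at most $C(1+|x|)^{-d-1}$. Examples are finite mixtures of nondegenerate Gaussians and uniform distributions on balls or polytopes. A class is *semialgebraic* if it is the family of sections of one semialgebraic set. This covers polynomial threshold functions of bounded degree, decision trees of bounded size, and ReLU networks of a fixed architecture with unrestricted weights.

**Theorem 4.1.** *Fix $p\in(0,\frac12)$.*

1. *If $\mathcal F$ has no infinite star tree, the learner in Theorem 3.1 can be chosen to compete uniformly with every $f\in\overline{\mathcal F}$ under every $\mu$.*
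2. *For each $U$, one learner competes uniformly with every semialgebraic classifier under every $U$-regular marginal. For every semialgebraic class and every $P$ with such a marginal, it satisfies $\mathcal E_n^+(P)\le Ce^{-c\sqrt n}$ for some $C,c$.*

The square root cannot be removed from the definition, even for thresholds.

**Proposition 4.2.** *Let $\mu$ be uniform on $[0,1]$ and $f_t=\mathbb 1[x\ge t]$. There is $C=C(p)$ such that every learner has a $t$ with $\sup_\eta\mathbb E(R^p(\widehat f_n)-R(f_t))_+>e^{-C\sqrt n}$ infinitely often.*

For linear classifiers we can drop the assumption on the marginal, with constants that are the same for all distributions. Let $f_w(x)=\mathbb 1[\langle w,x\rangle\ge0]$ on $\mathbb R^d$. Let $\pi$ be the uniform distribution on any convex body $K\subset\mathbb R^d$ of parameters.

**Theorem 4.3.** *Fix $p,\varepsilon,\delta,\beta\in(0,\frac12)$. There is a learner that requests at most*
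$$\Big(\frac{Cd\log(1/\varepsilon)}{p\beta}\Big)^{Cd}\log\frac1\delta$$
*labels, with $C$ absolute, and has the following property. For every marginal $\mu$ there is a set $K_\mu\subseteq K$ with $\pi(K_\mu)\ge1-\beta$ such that for every $\eta$, with probability at least $1-\delta$,*
$$R^p(\widehat f)\le\inf_{w\in K_\mu}R(f_w)+\varepsilon .$$

For $d\ge3$ an exceptional set is necessary, by the lower bound of Dasgupta (2005). With $\varepsilon=2^{-i}$ and $\beta=i^{-2}$, the Borel–Cantelli lemma shows that almost every $w$ is exceptional for only finitely many $i$.

Both theorems use the next algorithm. The *mid-point* of $f$ and $g$ agrees with them where they agree and abstains elsewhere. Its $R^q$-risk is $(R(f)+R(g))/2-q\rho(f,g)$. We write $\widehat\rho$ and $\widehat R$ for distances and risks under the empirical distribution of the pool, hidden labels included.

> **Algorithm 4.4 (Local search).** The input is a set $G$ of classifiers and a depth $J$. Put $\lambda=p/48$ and pick $g_0\in G$.
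>
> - **for** $j$ from $0$ to $J-1$, with $r=2^{-j}$, **do**
>   1. Let $H$ be a maximal subset of $\{g\in G:\widehat\rho(g,g_j)\le r\}$ with pairwise distances above $\lambda r$.
>   2. For each $g\in H$, draw $\lfloor n/(J|H|)\rfloor$ pool points with replacement from $\{g\ne g_j\}$ and request their labels. Let $e(g)$ be $\widehat\rho(g,g_j)$ times the mean difference of the losses of $g$ and $g_j$ on these points (zero if there are none).
>   3. Let $g_{j+1}$ minimize $e$ over $H$.
>   4. **if** some $g\in H$ has $e(g)\le e(g_{j+1})+3\lambda r$ and $\widehat\rho(g,g_{j+1})>r/4$, **return** the mid-point of $g$ and $g_{j+1}$.
> - **return** $g_J$.

The algorithm succeeds when the sets $H$ are small. We show that a semialgebraic family splits into countably many pieces on which $\rho$ is equivalent to a Euclidean distance. For linear classifiers, convexity shows that $\pi$ is nearly a doubling measure for $\rho$ at most points. The details are in Appendix D.

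## 5 Optimal rates without abstention

Now let the learner be $\{0,1\}$-valued, so that $\mathcal E_n$ is the usual expected excess risk. Following Hanneke and Moran (2026), the optimal rate is $e^{-o(n)}$ if every rate $e^{-\psi(n)}$ with $\psi(n)=o(n)$ is achievable, while each learner has $\mathcal E_n(P)\ge e^{-o(n)}$ along a subsequence for some $P$. The other rates are understood as in Theorem 3.1, with $\mathcal E_n$ in place of $\mathcal E_n^+$.

**Theorem 5.1.** *Without abstention, the optimal rate of active learning is*

1. *$e^{-n}$ if $\mathcal F$ is finite;*
2. *$e^{-o(n)}$ if $\mathcal F$ is infinite and has no infinite Littlestone tree;*
3. *$o(n^{-1/2})$ if $\mathcal F$ has an infinite Littlestone tree but no infinite VCL tree;*
4. *arbitrarily slow if $\mathcal F$ has an infinite VCL tree.*

Hanneke and Moran (2026, Theorems 2 and 3) attain these rates with passive learners. Appendix C shows that active learners cannot improve on them.

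## Appendix A. Proof of Theorem 3.3

The number of requests is at most $\sum_j2n_j\le n$. Consider iteration $i$, conditionally on everything before it. Put $q=q_{i+1}$, $q'=q_i$ and $\Delta=q'-q=p/(2i(i+1))$.

For a cell $A$ of positive mass let $\eta_A=\Pr(Y=1\mid X\in A)$. Both $f_i$ and $g_{i+1}$ are constant on $A$. So their conditional $R^q$-risks on $A$ are at least
$$\ell_A=\min\{\eta_A,\,1-\eta_A,\,\tfrac12-q\}.$$
Suppose $|\widehat\eta-\eta_A|\le\Delta/2$. If $g_i=1$ on $A$, then $\eta_A>\frac12+q$ and its loss is $1-\eta_A=\ell_A$. The case $g_i=0$ is symmetric. If $g_i=*$, then $|\eta_A-\frac12|\le q'$, so its $R^{q'}$-loss is $\frac12-q'\le\ell_A$.

For the analysis, extend the fresh sample to an infinite one. By Hoeffding's inequality, some $\widehat\eta$ deviates by more than $\Delta/2$ with probability at most $18e^{-m_i\Delta^2/2}$.

Let $M$ be the actual size of the fresh sample. Among $M+1$ exchangeable points, at most $9m_i$ lie in cells holding at most $m_i$ of them. Hence the cells with too few instances have expected total mass at most $9m_i/(M+1)\le e^{-n}$. Therefore
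$$R^{q_i}(g_i)\le\min\{R^{q_{i+1}}(f_i),R^{q_{i+1}}(g_{i+1})\}+\xi_i,$$
where $\xi_i\ge0$ and
$$\mathbb E\xi_i\le19e^{-m_i\Delta^2/2}\le20e^{-p^2n/(1152\,i^6)} .$$
This is trivially true when $m_i=0$. Chain these inequalities for $i=1,\dots,j$, and use $q_1=p$ and $q_{j+1}\ge p/2$. ∎

## Appendix B. Proof of the upper bounds in Theorem 3.1

**Step 0. Reduction to bounded noise.** Let $\mathcal S$ be the countable set of $\{0,1,*\}$-valued functions whose level sets lie in the algebra generated by a countable base of $\mathcal X$. We include its members in the list for Algorithm 3.2, as learners that ignore the data. Since $\mathcal S$ is dense in measure,
$$\inf_{g\in\mathcal S}R^{p/2}(g)=\mathbb E\min\Big\{\eta,1-\eta,\frac{1-p}2\Big\}\le R(f_B)\le R^*.$$
If the left side is below $R^*$, Theorem 3.3 gives $\mathcal E^+_n(P)\le Ce^{-cn}$. Otherwise both inequalities are equalities. The first shows that $P$ has margin $p$. The second, together with $R(f)-R(f_B)\ge p\,\rho(f,f_B)$, shows that $f_B\in\overline{\mathcal F}$.

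We assume these two properties from now on. Since $R(f)-R^*\le\rho(f,f_B)$, it suffices to approximate $f_B$ in $\rho$.

**Step 1. From trees to rules.** A set $V\subseteq\{0,1\}^N$ contains an *$s$-star* if its projection on some $s$ coordinates contains all $s$ neighbors of some vector. A set with no $s$-star has no larger star and has VC dimension below $s$.

A *rule* $\mathcal C$ is a family of finite labeled samples, closed under permutations and subsamples. For an unlabeled sample $W$, let $\mathcal C(W)$ be the set of its labelings that lie in $\mathcal C$. The rule has *dimension at most $d$* if every $\mathcal C(W)$ has VC dimension at most $d$. It is *$s$-star-free* if no $\mathcal C(W)$ contains an $s$-star. A classifier $f$ *obeys* $\mathcal C$ if i.i.d. samples from $\mu$ labeled by $f$ lie in $\mathcal C$ almost surely.

The next lemma is the pattern avoidance argument of Bousquet et al. (2021) and Hanneke et al. (2024).

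**Lemma B.1.** *Suppose $\mathcal F$ has no infinite VCL tree (respectively, star tree). To each labeled sample $S$ of size $t$ one can attach a rule $\mathcal C_S$ of dimension at most $t$ (respectively, a $(t+1)$-star-free rule) with the following property. For every $\mu$ and $f\in\overline{\mathcal F}$, if $S_t$ is an i.i.d. sample of size $t$ labeled by $f$, then $\Pr(f\text{ obeys }\mathcal C_{S_t})\to1$.*

**Proof.** In round $k$ of a game, an adversary presents a VC node (respectively, star node) of order $k$, and we answer with one of its patterns. We win once no member of $\mathcal F$ realizes all our answers. The winning set is coanalytic by the assumption on $\mathcal F$. A winning strategy for the adversary would be an infinite tree, so Lemma E.1 gives us a measurable winning strategy.

A position after $k-1$ rounds defines a rule. A sample *violates* it if $k$ of its entries form a node to which our strategy would answer with their labels. This rule has dimension below $k$ (respectively, is $k$-star-free).

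Read $S$ entry by entry. After each entry, as long as the part read so far violates the current rule, play the first violating node. Let $\mathcal C_S$ be the final rule. It has $k\le t+1$.

Apply this to an infinite i.i.d. sequence labeled by $f$. Since $f\in\overline{\mathcal F}$, almost surely every finite part of it is realized in $\mathcal F$. Our answers agree with $f$, so we never win, and hence only finitely many nodes are played. If $f$ does not obey $\mathcal C_{S_t}$, then almost surely a node is played after time $t$. The probability of this event tends to zero. ∎

**Lemma B.2.** *Suppose $\mathcal F$ has no infinite star tree, and put $s_t=(t+1)2^{t+1}$. From $nt$ unlabeled points one can build an $s_t$-star-free rule $\mathcal C_{t,n}$. For every $\mu$ and $f\in\overline{\mathcal F}$ there is a $t$ such that, for all $n$, $f$ obeys $\mathcal C_{t,n}$ with probability at least $1-e^{-n/8}$.*

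**Proof.** Split the points into $n$ batches of size $t$. The $2^t$ labelings of a batch give $2^t$ rules. Let $\mathcal C_{t,n}$ contain a sample if, for at least half of the batches, one of the rules of the batch contains it.

Suppose some $\mathcal C_{t,n}(W)$ contains an $s_t$-star. Then one batch accepts half of its $s_t$ vectors, so one rule accepts $t+1$ of them. This contradicts Lemma B.1. For the last claim, choose $t$ so that the probability in Lemma B.1 is at least $3/4$, and apply Hoeffding's inequality. ∎

For a rule of dimension at most $d$, let $\mathcal N_m$ consist of the predictors of Lemma E.2 trained on all $2^m$ labelings of $m$ fresh instances. If $f$ obeys the rule, the member $f'$ trained on the labels of $f$ satisfies
$$\mathbb E\rho(f',f)\le d/(m+1).\tag{1}$$

**Step 2. Reduction to noisy search.** Put $\gamma=p/4$. In the *search problem* we know a set $V\subseteq\{0,1\}^N$ that contains an unknown vector $y^*$. A query to coordinate $i$ returns $y_i^*$ with some probability $\theta_i\ge\frac12+\gamma$, and returns $1-y_i^*$ otherwise. Queries may be repeated, and the answers are independent. The loss of an output $\widehat y$ is the normalized Hamming distance $\rho_N(\widehat y,y^*)$.

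We simulate repeated queries through a fine partition, following Kääriäinen (2006) and Hanneke and Yang (2015).

**Lemma B.3.** *Let $f_B$ obey a rule $\mathcal C$ of dimension at most $d$, where $d\ge1$. Let $\zeta\in(0,1]$, and let $W$ be an i.i.d. sample of size $N=\lceil2d/\zeta^3\rceil$. Consider a procedure that sees $W$ and further unlabeled data and makes $n$ queries in the search problem with $V=\mathcal C(W)$ and $y^*=f_B(W)$. Suppose its expected loss is at most $\varepsilon$, however the $\theta_i$ depend on $W$. Then it yields a learner with budget $n$ and $\mathbb E\rho(\widehat f,f_B)\le2\varepsilon+8\zeta$.*

**Proof.** Take $m=\lceil5dN/(p\zeta)\rceil$. Partition $\mathcal X$ into at most $T=2^{2^m}$ cells on which all members of $\mathcal N_m$ are constant, and let $f'$ be as in (1) for $f=f_B$.

Call $x$ *bad* if $f'(x)\ne f_B(x)$, or if $f'\ne f_B$ on more than a $p/4$ fraction of the cell of $x$. Bad points have mass at most $5\rho(f',f_B)/p$. So $W$ contains one with probability at most $\zeta$. If $x$ is not bad, a random labeled point from its cell has label $f_B(x)$ with probability at least
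$$(1-p/4)(1+p)/2\ge\tfrac12+\gamma.$$

We answer a query by scanning a fresh unlabeled sequence up to the next point in the relevant cell and requesting its label. With probability at least $1-\zeta$, every cell meeting $W$ has mass at least $\zeta/(NT)$. Then, by Markov's inequality, $nNT/\zeta^2$ points suffice except with probability $\zeta$. Thus $\mathbb E\rho_N(\widehat y,y^*)\le\varepsilon+3\zeta$.

Now take an independent set $\mathcal N_{m'}$ with $m'=\lceil d/\zeta\rceil$, and return its member $\widehat f$ closest to $\widehat y$ on $W$. If $f''$ is the member given by (1), then
$$\rho_N(\widehat f(W),y^*)\le\rho_N(f''(W),y^*)+2\rho_N(\widehat y,y^*).$$
The first term on the right has mean at most $\zeta$. By Hoeffding's maximal inequality, the largest deviation of $\rho_N(f(W),y^*)$ from $\rho(f,f_B)$ over $\mathcal N_{m'}$ has mean at most $\sqrt{m'/N}\le\zeta$. ∎

**Step 3. The exponential rate.** We use a weighted version of the halving method of Hegedűs (1995).

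**Lemma B.4.** *If $V$ has no $s$-star, then $n$ queries identify $y^*$ except with probability $|V|(7/8)^{\lfloor n/(sL)\rfloor}$, where $L=\lceil\log(16s)/(2\gamma^2)\rceil$.*

**Proof.** Start with weights $w(u)=1$ on $V$. In each round let $v$ be the coordinatewise weighted majority vector. Choose an inclusion-minimal set $I$ of coordinates on which every $u\in V\setminus\{v\}$ differs from $v$. By minimality, for each $i\in I$ some $u\in V$ differs from $v$ on $I$ exactly at $i$. Hence $|I|<s$.

Query each $i\in I$ exactly $L$ times and take majority votes. All votes are correct with probability at least $15/16$. If they all agree with $v$, halve the weight of every $u\ne v$. Otherwise pick an $i$ whose vote contradicts $v$, and halve the weight of every $u$ with $u_i=v_i$.

Let $\Phi=\sum_{u\ne y^*}w(u)/w(y^*)$, and suppose the votes are correct. In the first case $y^*=v$ and $\Phi$ is halved. In the second case the penalized vectors exclude $y^*$ and carry at least half of the weight, so $\Phi$ is multiplied by at most $3/4$. In any round $\Phi$ at most doubles. So each round multiplies $\mathbb E\Phi$ by at most $3/4+2/16=7/8$. Return the heaviest vector, which is wrong only if $\Phi\ge1$. ∎

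Suppose $\mathcal F$ has no infinite star tree. For each $t$, add the following learner to the list. It builds $\mathcal C_{t,n}$ and applies Lemmas B.3 and B.4 with $d=s=s_t$ and $\zeta=e^{-an}$. Since $|V|\le(N+1)^s\le Ce^{3asn}$, the bound of Lemma B.4 is exponentially small when $a=a(t,p)$ is small enough. For the $t$ given by Lemma B.2, this learner has $\mathbb E\rho(\widehat f,f_B)\le Ce^{-cn}$. Theorem 3.3 now proves the upper bound in part 1.

**Step 4. Search without a logarithmic loss.**

**Lemma B.5.** *If $V$ has VC dimension at most $d$, then $n$ queries suffice for expected loss $C/(n+1)$, where $C$ depends only on $d$ and $\gamma$.*

**Proof.** We first describe a *stage* with budget $m\ge2$, which updates a current vector $v\in V$. Put $L=\lceil2\gamma^{-2}\log m\rceil$. A *trial* picks a uniform coordinate $i$ and queries it until the answers equal to $v_i$ outnumber the others. If this has not happened after $L$ queries, the trial stops and *flags* $i$.

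Run trials until the budget is spent. Let $v'$ be the vector of $V$ closest to $v$ among those that differ from $v$ at all flagged coordinates. If there is none, let $v'=v$. This choice is familiar from learning with positive and unlabeled data (Liu et al., 2002).

Let $A=\{i:v_i\ne y_i^*\}$, $\alpha=|A|/N$ and $\alpha'=\rho_N(v',y^*)$. We claim that
$$m\,\mathbb E[\alpha'\mid v]\le C(1+L\alpha)\log(2+m\alpha)+1.\tag{2}$$

For $i\notin A$, the answers equal to $v_i$ fail to lead after $\ell$ queries with probability at most $e^{-2\gamma^2\ell}$. So the length of such a trial has bounded second moment. Also, the stage produces a *false flag*, meaning one outside $A$, with probability at most $m\cdot m^{-4}$. This proves (2) if $\alpha=0$, so assume $\alpha>0$.

For $i\in A$, the gambler's ruin formula shows that $i$ is flagged with probability at least $1-\frac{1-2\gamma}{1+2\gamma}\ge2\gamma$. Imagine that the trials continue forever. The flagged elements $Z_1,Z_2,\dots$ of $A$ are i.i.d. with a law $Q$ satisfying $Q(i)\ge2\gamma/|A|$.

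The numbers of queries between successive flags in $A$ are also i.i.d. Each such block contains a geometric number of trials in $A$, with mean at most $1/(2\gamma)$, and each of these costs at most $L$. The number of other trials is geometric with mean at most $1/(2\gamma\alpha)$. So the length of a block has $L_2$ norm at most $\tau=C_\gamma(1/\alpha+L)$, where $C_\gamma\ge1$. Put $k=\lfloor m/(2\tau)\rfloor$. If $k\ge1$, Chebyshev's inequality shows that the first $k$ blocks fit in the budget except with probability $1/k$.

Suppose there is no false flag. Then $y^*$ is a candidate for $v'$, so the set $A'=\{i:v_i'\ne v_i\}$ has $|A'|\le|A|$. Consequently
$$\alpha'=\frac{|A\triangle A'|}N\le\frac{2|A\setminus A'|}N\le\min\Big\{2\alpha,\ \frac\alpha\gamma\,Q(A\setminus A')\Big\}.$$
The set $A\setminus A'$ belongs to a fixed family of VC dimension at most $d$. If the first $k$ blocks fit, it misses $Z_1,\dots,Z_k$. Lemma E.3(ii) gives
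$$\mathbb E[\alpha'\mid v]\le C\alpha\,\frac{\log(2+k)}{1+k}+m^{-3},$$
and this also holds for $k=0$. Since $k\le m\alpha$ and $1+k\ge m/(2\tau)$, (2) follows.

Start from any vector of $V$ and run stages with budgets $2,4,8,\dots$ while their sum is at most $n$. Let $u_j$ be $2^j$ times the expected loss after stage $j$. By (2) and Jensen's inequality,
$$u_j\le C\log(2+2u_{j-1})+Cj^22^{-j}u_{j-1}+1.$$
For large $j$ the right side is at most $u_{j-1}/2+C$. So $(u_j)$ is bounded in terms of $d$ and $\gamma$. ∎

**Step 5. From $O(1/n)$ to $o(1/n)$.** We adapt the shatterable sets of Hanneke (2012) to rules.

**Lemma B.6.** *For every rule $\mathcal C$ of dimension at most $d$ there are learners $\mathcal B_0,\mathcal B_1,\dots$ with the following property. If $f_B$ obeys $\mathcal C$, then $\mathcal B_0$ has $\mathbb E\rho(\widehat f,f_B)\le C(d,p)/(n+1)$, and some $\mathcal B_i$ has $\mathbb E\rho(\widehat f,f_B)=o(1/n)$.*

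**Proof.** We use Lemma B.3 with $\zeta=(n+1)^{-2}$. Lemma B.5 gives $\mathcal B_0$.

For a labeled sample $S$, let $T_k(S)$ be the set of $z\in\mathcal X^k$ such that $S$ extended by $z$ lies in $\mathcal C$ for every labeling of $z$. Let $S_m$ be the first $m$ terms of an i.i.d. sequence labeled by $f_B$. The numbers $\mu^k(T_k(S_m))$ decrease in $m$. Their limit is invariant under finite permutations of the sequence, so by the Hewitt–Savage law it is almost surely a constant $a_k$. Since $a_0=1$ and $a_{d+1}=0$, some $k\le d$ has $a_k>0=a_{k+1}$.

For this $k$, let $q_m(x,y)=\mu^k(T_k(S_m\cup(x,y)))$. For a fresh $X$, the sample $S_m\cup(X,f_B(X))$ has the law of $S_{m+1}$. Hence
$$q_m(X,f_B(X))\ge a_k\quad\text{almost surely}.\tag{3}$$
The sets $T_k(S_m\cup(x,0))$ and $T_k(S_m\cup(x,1))$ lie in $T_k(S_m)$. Their intersection is $\{z:(z,x)\in T_{k+1}(S_m)\}$. By inclusion–exclusion and (3),
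$$\mathbb E\,q_m(X,1-f_B(X))\le\mathbb E\mu^k(T_k(S_m))+\mathbb E\mu^{k+1}(T_{k+1}(S_m))-a_k\longrightarrow0.\tag{4}$$

For each $k\le d$ and each integer $\ell\ge1$, define a search procedure as follows.

1. Label the first $m=\lfloor\sqrt n\rfloor$ points of $W$ by majorities of $\lfloor\sqrt n/2\rfloor$ queries each, and use them as $S_m$.
2. For every other point $x$ of $W$ and each label $y$, estimate $q_m(x,y)$ from $n$ fresh $k$-tuples. *Exclude* $y$ at $x$ if the estimate is below $1/\ell$.
3. Where a label is excluded, predict the other one (arbitrarily if both are). On the remaining set $I$ of coordinates, apply Lemma B.5 with $\lfloor n/2\rfloor$ queries.

Take $k$ as above and $\ell\ge2/a_k$. The first step errs with probability at most $Cme^{-c\sqrt n}$. Apart from this event, we may analyze the procedure with the true $S_m$. By (3), a true label is excluded somewhere with probability at most $Ne^{-2n/\ell^2}$. By (4) and Markov's inequality, $\mathbb E|I|/N\to0$. So the expected loss is at most $(C/n)\,\mathbb E|I|/N+o(1/n)=o(1/n)$. Enumerating the pairs $(k,\ell)$ gives $\mathcal B_1,\mathcal B_2,\dots$. ∎

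**Step 6. Conclusion.** Suppose $\mathcal F$ has no infinite VCL tree. Let $Z=(Z_{t,b})_{t,b\ge1}$ be independent unlabeled batches, with $Z_{t,b}$ of size $t$. In the analysis we use the same array for all $n$. Each run reads only finitely many batches.

For every $t$, $b$, $y\in\{0,1\}^t$ and $i$, add to the list the learner $\mathcal B_i$ for the rule $\mathcal C_{(Z_{t,b},y)}$. Number the triples $(t,y,i)$ and the members of $\mathcal S$ by integers $a\ge1$. Order the list so that the pair $(a,b)$ has index at most $(a+b)^2$.

Choose $t$ so that the probability in Lemma B.1 is positive for $f_B$. Let $B$ be the first $b$ such that $f_B$ obeys the rule of $(Z_{t,b},f_B(Z_{t,b}))$. Then $B$ is geometric. By Theorem 3.3 and Lemma B.6,
$$n\,\mathbb E\big[(R^p(\widehat f_n)-R^*)_+\mid Z\big]\to0\quad\text{almost surely}.$$
The learner $\mathcal B_0$ for this rule has index $j\le CB^2$. So for all $n$ the same quantity is at most
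$$Cj^2+20nj\,e^{-p^2n/(1152j^6)}\le Cj^7\le CB^{14}.$$
This bound is integrable. Dominated convergence gives $n\,\mathcal E_n^+(P)\to0$. ∎

## Appendix C. Proof of the lower bounds in Theorems 3.1 and 5.1

We allow $p\in[0,\frac12)$, which includes learners that never abstain. Put $\eta_0=\frac34+\frac p2$ and $\kappa=\frac14-\frac p2$. Where $\eta\in\{\eta_0,1-\eta_0\}$, every prediction other than $f_B(x)$ costs at least $\kappa$ more than $f_B(x)$.

**The exponential bound.** Put all mass on a point where two members of $\mathcal F$ disagree, with $\eta=\eta_0$ or $\eta=1-\eta_0$. Under either law all answers equal $1$ with probability at least $(1-\eta_0)^n$. On these answers the output is wrong for one of the two laws with probability at least $1/2$. So one law has $\mathcal E_n\ge\kappa(1-\eta_0)^n/2$ infinitely often.

**A category argument.** Because the pool is finite, $\mathcal E_n$ is $(M(n)+2)$-Lipschitz in total variation. Suppose a nonempty family $\mathcal Q$ has the following property: for all $P\in\mathcal Q$, all $\tau\in(0,1)$ and all large $n$, some $P'\in\mathcal Q$ within distance $\tau$ of $P$ has $\mathcal E_n(P')>\phi(n)$. Then the sets $\bigcup_{n\ge n_0}\{\mathcal E_n>\phi(n)\}$ are open and dense in the closure of $\mathcal Q$, which is complete. By Baire's theorem, some distribution in this closure has $\mathcal E_n>\phi(n)$ infinitely often.

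In each of the next three cases, $P$ is supported on a finite path of the tree. We extend the path to a new node and take $P'=(1-\tau)P+\tau Q$, where $Q$ has uniform marginal on the points of that node.

**Star trees.** Let $\mathcal Q$ consist of the noise-free distributions on the labeled points of finite paths. Then $R^*=0$ on its closure. Use a node of order $k=4n$, and let $Q_i$ carry its $i$th pattern.

Consider a reference run in which the node is labeled by its center. This run queries at most $n$ points of the node, and its output matches at most one pattern. So for at least $k-n-1\ge k/2$ values of $i$, the run under $Q_i$ coincides with it and errs or abstains on a point of mass $\tau/k$. Hence some $i$ gives $\mathcal E_n(P')\ge(\frac12-p)\tau/(8n)$. This eventually exceeds any $\phi(n)=o(1/n)$.

**VCL trees.** Define $\mathcal Q$ in the same way. Use a node of order $2n$ with uniformly random labels. At least half of its points are not queried, and each of these has expected loss at least $\frac12-p$. So some labeling gives $\mathcal E_n(P')\ge(\frac12-p)\tau/2$.

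**Littlestone trees, without abstention.** Let $\mathcal Q$ consist of the distributions on finite paths for which the labels of the path are Bayes optimal. At the next point $x$ take $\eta(x)=\frac12\pm\gamma$ with $\gamma=1/(8\sqrt n)$. The two laws of the transcript have Kullback–Leibler divergence at most $16n\gamma^2=1/4$. By Pinsker's inequality, under one of them the learner errs at $x$ with probability at least $1/4$. Then $\mathcal E_n(P')\ge\tau/(16\sqrt n)$. This eventually exceeds any $\phi(n)=o(n^{-1/2})$.

**Infinite classes, without abstention.** Repeatedly split the class at a point of disagreement and keep an infinite part. This gives distinct points $x_i$, labels $y_i$ and functions $f_i\in\mathcal F$ with $f_i(x_j)=y_j$ for $j<i$ and $f_i(x_i)\ne y_i$.

Let $P$ give $x_i$ mass $\mu_i=3\cdot4^{-i}$, and label $y_i$ with probability $\frac12+\gamma_i$, where $\gamma_i=4^{-i}$. Under $P$ we have $R^*=R(f_B)$. Let $P_i$ be obtained by reversing the bias at $x_i$. Comparison with $f_i$ gives
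$$\mathcal E_n(P_i)\ge2\gamma_i\mu_i\Big(\Pr\nolimits_{P_i}\big(\widehat f_n(x_i)=y_i\big)-\tfrac1{15}\Big).$$
If for some $i$ this probability is at least $1/2$ infinitely often, then $\mathcal E_n(P_i)$ exceeds a positive constant infinitely often, and we are done. Otherwise, a change of measure on the $n$ answers gives, for every $i$ and all large $n$,
$$\mathcal E_n(P)\ge\gamma_i\mu_i\Big(\frac{1-2\gamma_i}{1+2\gamma_i}\Big)^n.$$
Since $\gamma_i\to0$, this means $\mathcal E_n(P)\ge e^{-o(n)}$. ∎

## Appendix D. Proof of Theorem 4.1, Proposition 4.2 and Theorem 4.3

Put $\zeta=\lambda2^{-J}/4$. Below, $r$ ranges over $1,\frac12,\dots,2^{1-J}$, so $\zeta\le\lambda r/8$.

The input $G$ of Algorithm 4.4 may depend on the unlabeled pool. It will always lie in an ambient class of known finite VC dimension that does not depend on the pool. The pool is *accurate* if, on the ambient class, all distances and all $R^{p/2}$-risks of mid-points are within $\zeta$ of their empirical values. By Lemma E.3(iii), a large enough pool is accurate with any prescribed probability, uniformly in $P$.

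Call $G$ *$D$-doubling* if, for every $r$, a $\widehat\rho$-ball of radius $r$ in $G$ contains at most $D$ members with pairwise distances above $\lambda r$.

**Lemma D.1.** *If the pool is accurate and $G$ is nonempty and $D$-doubling, then the output $\widetilde f$ of Algorithm 4.4 satisfies*
$$R^{p/2}(\widetilde f)\le\inf_{g\in G}R(g)+2^{-J}+2\zeta,$$
*except with probability $2JD\exp(-\lambda^2\lfloor n/(JD)\rfloor/2)$.*

**Proof.** By Hoeffding's inequality, outside an event of this probability every $e(g)$ is within $\lambda r$ of $\widehat R(g)-\widehat R(g_j)$. Let $f$ minimize $\widehat R$ over $G$. We show by induction that $\widehat\rho(f,g_j)\le2^{-j}$ while the algorithm runs.

Given this at stage $j$, some $g'\in H$ is within $\lambda r$ of $f$. It follows that
$$\widehat R(g_{j+1})\le\widehat R(f)+3\lambda r,\qquad e(g')\le e(g_{j+1})+3\lambda r.$$
If the algorithm continues, then $\widehat\rho(f,g_{j+1})\le\lambda r+r/4\le r/2$. If it stops with a classifier $g$, then $\widehat R(g)\le\widehat R(f)+8\lambda r$. The empirical $R^{p/2}$-risk of the mid-point is then at most
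$$\widehat R(f)+\tfrac{11}2\lambda r-pr/8\le\widehat R(f).$$
In either case the output has empirical risk at most $\widehat R(f)+2^{-J}$. Accuracy of the pool finishes the proof. ∎

For Theorem 4.1 we take $J=\lceil\sqrt n\rceil$ and a pool that is accurate with probability $1-\zeta$. If $D$ does not depend on $n$, all error terms are at most $Ce^{-c\sqrt n}$, uniformly in $\eta$. By Theorem 3.3, it is enough to give countably many choices of $G$ such that one of them is $D$-doubling and approximates $f$.

### Proof of Theorem 4.1, part 1

For each $t$, build $\mathcal C_{t,n}$ and the ambient class $\mathcal N_m$, where $s=s_t$ and $m=\lceil s/\zeta^2\rceil$. Draw a fresh pool $W$. Let $G$ consist of the members of $\mathcal N_m$ whose labels on $W$ are within distance $\zeta$ of $\mathcal C_{t,n}(W)$.

Take $t$ from Lemma B.2, which depends only on $\mu$ and $f$. By (1) and Markov's inequality, with probability at least $1-e^{-n/8}-2\zeta$ some $f'\in\mathcal N_m$ is within $\zeta$ of $f$ in both $\rho$ and $\widehat\rho$, and it lies in $G$.

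It remains to bound $D$. A $\lambda r$-separated subset of an $r$-ball in $G$ yields equally many $\lambda r/2$-separated vectors $u\in\mathcal C_{t,n}(W)$ within distance $2r$ of one vector $v$. Take a minimal subfamily of the sets $\{i:u_i\ne v_i\}$ with the same union. Each of its members has a private coordinate, so they form a star and there are fewer than $s$ of them. The union therefore has at most $2sr|W|$ coordinates. Lemma E.3(iv), applied to these coordinates, gives $D\le(Cs/\lambda)^s$. Add these learners to the list of Appendix B. ∎

### Proof of Theorem 4.1, part 2

A *format* is a Boolean formula in the signs of finitely many polynomials of given degrees. It defines a VC family of sets $S_w\subseteq\mathbb R^d$, indexed by the coefficients $w$. There are countably many formats, and every semialgebraic class is contained in one.

When $\mu$ has a density, the risk attains its infimum over a format. Indeed, each polynomial can be scaled to have norm zero or one. The parameters then form a compact set, and the signs converge almost everywhere along convergent sequences. So the last claim of part 2 follows from the first.

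Let $\nu$ have density $(1+|x|)^{-d-1}$. Let $U_t$ be the compact set of $x$ with $|x|\le t$ whose open $1/t$-neighborhood lies in $U$, and put $U_\infty=U$. Define
$$\rho_t(w,w')=\nu\big(U_t\cap(S_w\triangle S_{w'})\big).$$
This is the volume of a member of a semialgebraic family in $\mathbb R^{d+1}$. By Lemma E.4 it is a definable function of $(t,w,w')$, and $\rho_\infty$ is definable too.

**Lemma D.2.** *Up to $\nu$-null subsets of $U$, every format is a countable union of subfamilies, each of which has a parametrization by a subset of some $\mathbb R^k$ and a constant $L$ such that*
$$|w-w'|/L\le\rho_L(w,w')\le\rho_\infty(w,w')\le L|w-w'|.\tag{5}$$

This lemma finishes the proof. The subfamilies do not depend on $\mu$, and we use each of them as $G$. For $U$-regular $\mu$ we have $c\rho_L\le\rho\le C\rho_\infty$. So on each subfamily $\rho$ is equivalent to the Euclidean distance. If the pool is accurate, a volume comparison in $\mathbb R^k$ shows that the subfamily is $D$-doubling with $D$ independent of $n$ and $\eta$.

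**Proof of Lemma D.2.** By definable choice, keep one parameter from each class of the relation $\rho_\infty=0$. We prove the claim for every definable set of such parameters, by induction on its dimension. Finite sets are trivial. By cell decomposition and a definable change of parameters, we may assume that the set is an open cube in $\mathbb R^k$.

Call $w$ *good* if, for some $L$, (5) holds for all $w'$ in the cube with $|w'-w|\le1/L$. Sort the good points by an integer value of $L$, and then by cubes of diameter $1/L$. This gives countably many subfamilies as required. The other points form a definable set. By induction, it suffices to show that this set has empty interior. Suppose it contains an open box.

*An upper bound on a smaller box.* Along a segment parallel to a coordinate axis, $\mathbb 1[x\in S_w]$ changes a number of times that is bounded uniformly in $x$. Integrating over $x$ shows that the segment has finite $\rho_\infty$-length. The length is a monotone function of the endpoint, so it is differentiable almost everywhere. Hence
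$$\max_i\ \sup_{u\ne0}\ \rho_\infty(w,w+ue_i)/|u|,$$
with the supremum over points of the box, is finite for almost every $w$. This function is definable, so it is continuous and bounded on a smaller box. Moving one coordinate at a time gives $\rho_\infty(w,w')\le C|w-w'|$ on that box.

*A degenerate direction.* By Lemma E.5, for almost every $w$ in this box and every integer $t$ there is a seminorm $N_{w,t}$ with
$$\rho_t(w,w+v)=N_{w,t}(v)+o(|v|).$$
None of these seminorms is a norm, since $w$ would then be good. Their kernels decrease in $t$, so they have a common unit vector.

Consider the set of pairs $(w,v)$ with $|v|=1$ such that, for every $t$, $\rho_t(w,w+uv)=o(|u|)$ as $u\to0$. It is definable, and its projection contains almost every $w$ in the box. By definable choice and cell decomposition, it has a continuous section $v(w)$ on a still smaller box.

*The contradiction.* Peano's theorem gives a nonconstant $C^1$ curve $w(s)$ with $w'(s)=v(w(s))$. By the Lipschitz bound, $\rho_t(w(s),w(s+u))=o(|u|)$ for every $s$ and $t$. So $s\mapsto\rho_t(w(0),w(s))$ has derivative zero everywhere and vanishes. Letting $t\to\infty$ gives $\rho_\infty(w(0),w(s))=0$. This contradicts the choice of one parameter per class. ∎

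### Proof of Proposition 4.2

Let $F_n(t)$ be the supremum in the statement. It is $1$-Lipschitz in $t$. By Baire's theorem, it suffices to show that for every interval $[a,a+\tau]\subseteq[0,1]$ and all large $n$, some $t$ in the interval has $F_n(t)>e^{-C\sqrt n}$.

Take $\eta_0,\kappa$ from Appendix C, and put $\Lambda=1+4/\kappa$, $t_j=a+\tau\Lambda^{-j}$ and $I_j=[t_{j+1},t_j)$. Under $P_0$, let $Y=f_a(X)$ with conditional probability $\eta_0$. Let $P_j$ reverse the bias on $I_j$.

For some $1\le j\le\lceil\sqrt n\rceil$, the expected number of requests in $I_j$ under $P_0$ is at most $\sqrt n$. The two laws of the transcript then have divergence at most $C\sqrt n$. Let $A$ be the event that $\widehat f_n=1$ on at least half of $I_j$. The Bretagnolle–Huber inequality gives
$$\Pr\nolimits_{P_0}(A^c)+\Pr\nolimits_{P_j}(A)\ge\tfrac12e^{-C\sqrt n}.$$

Under $P_0$ and on $A^c$, the excess over $f_a$ is at least $\kappa|I_j|/2$. Under $P_j$, the classifier $f_{t_j}$ differs from the Bayes rule on a set of mass $\kappa|I_j|/4$. So on $A$ the excess over $f_{t_j}$ is at least $\kappa|I_j|/4$. Thus $\max\{F_n(a),F_n(t_j)\}\ge c\tau e^{-C\sqrt n}$, where $C,c$ depend only on $p$. Increasing $C$ by one absorbs $c\tau$ for large $n$. ∎

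### Proof of Theorem 4.3

Take $J=\lceil\log_2(2/\varepsilon)\rceil$. Write $\rho(w,w')=\rho(f_w,f_{w'})$ and $\pi(w,r)=\pi\{w':\rho(w,w')\le r\}$.

**Step 1. Small balls inside a convex set.** Let $Q\subseteq K$ be convex, with positive volume and $\rho$-diameter at most $\Delta$. Let $\sigma>0$ and $\theta\in(0,1)$. We claim that
$$\pi(w,\sigma)\ge\theta^d\pi(Q)/2\tag{6}$$
for all $w\in Q$ outside a fraction $2\theta d(1+\Delta/\sigma)$ of $Q$.

Fix a nonzero $v\in Q-Q$ and a chord of $Q$ parallel to $v$. The label of each $x$ changes at most once along the chord. The instances whose label changes have mass at most $\Delta$. So the integral of $\rho(w,w+\theta v)$ over those $w$ for which both points lie on the chord is at most $\theta|v|\Delta$.

Say that $(w,v)$ *fails* if $w+\theta v\notin Q$ or $\rho(w,w+\theta v)>\sigma$. By Markov's inequality, the failing $w$ occupy length at most $\theta|v|(1+\Delta/\sigma)$ on each chord.

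Let $Q'$ be the projection of $Q$ onto $v^\perp$. The Steiner symmetral of $Q$ contains a double cone of total height $|v|$ over $Q'$, so $|v|\,\mathrm{vol}_{d-1}(Q')\le d\,\mathrm{vol}(Q)$. Thus at most a fraction $\theta d(1+\Delta/\sigma)$ of the points $w\in Q$ fail with $v$.

Now average over $v$ uniform in $Q-w_0$, for a fixed $w_0\in Q$. Outside the stated fraction of points $w$, at least half of the vectors $v$ do not fail. For these $w$, (6) holds.

**Step 2. Doubling at most points.** Fix $r$ and put $\sigma=\lambda r/4$. Draw $\lfloor1/(8r)\rfloor$ instances from $\mu$. Their labelings partition $K$ into convex cells, and we let $Q(w)$ be the cell of $w$.

Each $w'$ within distance $4r$ of $w$ lies in $Q(w)$ with probability at least $1/2$. Hence $\pi(Q(w))\ge\pi(w,4r)/4$ with probability at least $1/3$. By Lemma E.3(ii), all cells have diameter at most $\Delta=CdJr$ with probability at least $5/6$.

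Put $D=8\theta^{-d}$. If $\pi(w,4r)>D\,\pi(w,\sigma)$, then with probability at least $1/6$ the point $w$ lies in a cell of diameter at most $\Delta$ and violates (6). By Step 1 and Fubini's theorem, such points have measure at most $12\theta d(1+\Delta/\sigma)$. This is at most $\beta/J$ for $\theta=c\beta\lambda/(dJ)^2$.

Also, $\pi(w,4r)>0$ almost everywhere, because the class is totally bounded in $\rho$. Summing over the $J$ scales shows that
$$K_\mu=\{w\in K:\ 0<\pi(w,4r)\le D\,\pi(w,\lambda r/4)\text{ for all }r\}$$
has measure at least $1-\beta$.

**Step 3. The learner.** Take a pool that is accurate with probability $1-\delta/2$, and define $\widehat\pi(w,r)$ using $\widehat\rho$. Run Algorithm 4.4 on
$$G=\{f_w:\ w\in K,\ 0<\widehat\pi(w,3r)\le D\,\widehat\pi(w,\lambda r/2)\text{ for all }r\}.$$
If the pool is accurate, $G$ contains $f_w$ for every $w\in K_\mu$.

Consider members of $G$ in one $r$-ball with pairwise distances above $\lambda r$. The balls of radius $\lambda r/2$ around them are disjoint. They all lie in the $3r$-ball around the member whose small ball has the least measure. So there are at most $D$ such members, and $G$ is $D$-doubling.

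Apply Lemma D.1 with $n=JD\lceil2\lambda^{-2}\log(4JD/\delta)\rceil$. This budget is within the stated bound, $2^{-J}+2\zeta\le\varepsilon$, and $R^p\le R^{p/2}$. ∎

## Appendix E. Auxiliary results

**Lemma E.1** (Bousquet et al., 2021, Theorems A.1 and B.1). *Consider an infinite game in which the first player moves in Polish spaces and the second in finite sets. Suppose the winning set of the second player is coanalytic and each of that player's wins is decided after finitely many rounds. If the first player has no winning strategy, the second has a universally measurable one.*

**Lemma E.2** (Haussler et al., 1994; used in this form by Bousquet et al., 2021). *For a rule of dimension at most $d$, the one-inclusion algorithm maps labeled samples $S$ to classifiers $g_S$. If $f$ obeys the rule and $S$ is an i.i.d. sample of size $m$ labeled by $f$, then $\mathbb E\rho(g_S,f)\le d/(m+1)$.*

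**Lemma E.3** (standard VC bounds; for (ii) see Blumer et al., 1989, and for (iv) Haussler, 1995). *Let a family of sets in a probability space have VC dimension at most $d$, where $d\ge1$. Then, with $C$ absolute:*

- *(i) it has at most $(N+1)^d$ traces on $N$ points;*
- *(ii) the supremum of the measures of members missed by $k$ i.i.d. points has mean at most $Cd\log(2+k)/(1+k)$;*
- *(iii) the uniform deviation between the true measure and the empirical measure of $k$ i.i.d. points has mean at most $C\sqrt{d/k}$;*
- *(iv) for $\varepsilon\le1$, an $\varepsilon$-separated subfamily has at most $(C/\varepsilon)^d$ members.*

**Lemma E.4** (van den Dries and Miller, 1994; Comte et al., 2000). *The structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal. If the members of a semialgebraic family have finite volume, their volume is a definable function of the parameters in this structure.*

"Definable" always refers to this structure. We use these consequences of o-minimality (van den Dries, 1998):

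- Definable sets split into finitely many cells, each a point or definably homeomorphic to an open cube.
- Definable functions are continuous on the cells of such a decomposition.
- A definable subset of $\mathbb R^k$ with empty interior has dimension below $k$.
- The members of a definable family have uniformly boundedly many connected components.
- Definable families of nonempty sets have definable sections, and definable equivalence relations have definable sets of representatives.

**Lemma E.5** (Kirchheim, 1994). *Let $\varrho$ be a pseudometric on an open box in $\mathbb R^k$ with $\varrho(w,w')\le C|w-w'|$. For almost every $w$ there is a seminorm $N_w$ such that $\varrho(w,w+v)=N_w(v)+o(|v|)$ as $v\to0$.*
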